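# An Exact Criterion for Parameter Convergence in Composite Adaptive Control of Robots with Bounded Disturbances Independent of an Instrumental Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous tracking and parameter estimation for fully actuated Euler–Lagrange systems with locally Lipschitz regressors, exact state measurements and a reference that is bounded with two derivatives. The external torque is bounded and measurable, and its cumulative correlation with a known instrumental variable is bounded or has a known growth order. Glushchenko and Lastochkin achieved both objectives under additional conditions on the torque derivative and on a closed-loop determinant. We remove the first condition and replace the second with a strictly weaker test that involves only the reference and the instrument. Among deterministic controllers with integrable position and velocity errors, the test is necessary and sufficient, and the proposed fixed-memory composite law attains the best worst-case order of the parametric error. We also characterize solvability when the tracking error is only required to vanish. For analytic, minimally parameterized revolute robots with bounded correlation, no excitation condition is then needed, provided that each joint has an instrument that keeps varying and that the reference and instruments are known in advance.

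**Key words:** composite adaptation; Euler–Lagrange systems; instrumental variable; identifiability; worst-case estimation.

## 1 Introduction

A robot that learns its inertial parameters while working can use them for planning and fault detection as well as for control. Composite adaptation, introduced for manipulators by Slotine and Li [2], serves this purpose by updating the estimate $\hat\theta$ of the parameters $\theta$ from two sources:

$$\dot{\hat\theta}=\vartheta_b+\vartheta_c .$$

Here $\vartheta_b$ is driven by the tracking error, and $\vartheta_c$ by a regression equation built from filtered measurements. Early designs needed persistence of excitation (PE). Without disturbances, excitation on a single finite interval is now known to suffice; see [3] and, for recent designs, [4].

A persistent external torque biases such estimates. Glushchenko and Lastochkin [1] removed the bias by combining dynamic regressor extension and mixing (DREM) [5] with an instrumental variable [6], namely the filtered regressor $\zeta$ of the reference trajectory. Theorem 2 of [1] gives convergence of the tracking and parametric errors under three hypotheses:

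* *i*) the torque derivative is square integrable after division by a known weight;
* *ii*) the integrals of products of $\zeta$ and the filtered torque are bounded;
* *iii*) the determinant $\Delta$ generated by DREM in closed loop is not square integrable.

That theorem gives no rate, needs *iii*) even for tracking, and leaves open how much excitation is necessary. The later paper [7] requires only some regressor elements to be independent of the perturbation. It assumes stationary PE regressors and gives convergence to an adjustable neighborhood of $\theta$.

A simple example shows what determinant conditions miss. Let both the regressor and the instrument be $\zeta=[1,\ (1+t)^{-1}]^\top$. Under *ii*), the data determine $S(t)\theta$ up to a bounded error, where

$$S(t)=\int_0^t\zeta\zeta^\top ds=\begin{bmatrix}t&\ln(1+t)\\ \ln(1+t)&t/(1+t)\end{bmatrix}.$$

The least eigenvalue of $S(t)$ is bounded, so even the classical least-squares consistency condition [8] fails. Nevertheless, $S(t)\delta$ is unbounded for every $\delta\ne0$. Hence only one parameter vector agrees with the whole record.

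We show that this last property is the exact requirement for a robot in closed loop. Under the standing assumptions of Section 2, the results are as follows.

1. A composite controller tracks exponentially with bounded input for every bounded measurable torque. Under *ii*), or a version of it that allows growing correlation, its parametric error is $O(1/(1+\kappa(t)))$, where $\kappa$ is computed from the reference and the instrument (Theorem 2). The condition $\kappa\to\infty$ is strictly weaker than *iii*) (Proposition 3 and Section 4).
2. No deterministic controller with integrable position and velocity errors converges under a weaker condition, or with a better worst-case order, on this class of torques. If any deterministic controller achieves the goal with bounded acceleration, then so does ours, after a vanishing modification of the reference (Theorem 3 and Corollary 1).
3. For analytic, minimally parameterized revolute robots under *ii*), such a modification exists whenever each joint has an instrument that keeps varying (Theorem 4). It is constructed offline, and the reference need not be exciting on any interval.

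Several ingredients are borrowed. The feedback is a funnel controller [9] with a shrinking funnel, as in [10, 11], and we claim no novelty for tracking alone. Correlation bounds as a deterministic noise model go back at least to Hakvoort and Van den Hof [12]. Lower bounds by indistinguishable parameters are standard in set-membership estimation [13]. Our estimator is a thresholded form of pairwise pivoting [14], analyzed by a doubling argument in the spirit of Chan's streaming algorithms [15]; see also [16] for streaming Chebyshev regression. Vanishing excitation is classical in stochastic adaptive control [17] and was recently studied for noise-free least squares in [18].

Section 2 states the problem. Section 3 contains the design and the proofs, Section 4 treats a two-link arm, and Section 5 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $E_j$ is the $j$th coordinate vector, and $\partial_j=\partial/\partial q_j$. The initial time is $0$. For a fixed $l>0$, $H[f]$ denotes the solution of $\dot y=l(f-y)$, $y(0)=0$. A *motion* is a bounded $C^1$ function $q:[0,\infty)\to\mathbb R^n$ whose derivative is bounded and Lipschitz. Differential equations hold almost everywhere. The letter $c$ denotes positive constants independent of time.

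## 2 Problem Statement

Consider the system

$$M(q)\ddot q+C(q,\dot q)\dot q+F(\dot q)+G(q)=\tau+\tau_d, \tag{1}$$

where $q,\dot q\in\mathbb R^n$ are measured and $\tau$ is the control torque. The external torque $\tau_d$ is measurable and bounded, with an unknown bound. The unknown vector $\theta$ lies in an open set $\Theta\subset\mathbb R^{n_\theta}$.

**Property 1.** The functions $M,C,F,G$ are linear in $\theta$. Their coefficients are known and locally Lipschitz, as are the first derivatives of the coefficients of $M$.

We write $M_\delta,C_\delta,F_\delta,G_\delta$ for these functions with $\theta$ replaced by $\delta\in\mathbb R^{n_\theta}$. The regressor $\Phi\in\mathbb R^{n_\theta\times n}$ is defined by

$$\Phi^\top(q,\dot q,a)\delta=M_\delta(q)a+C_\delta(q,\dot q)\dot q+F_\delta(\dot q)+G_\delta(q). \tag{2}$$

For a motion $q$, put $\Phi_q=\Phi(q,\dot q,\ddot q)$ and $\varphi_q=H[\Phi_q]$.

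**Property 2.** For each $\theta\in\Theta$, the matrix $M$ is symmetric and $\underline mI_n\le M(q)\le\overline mI_n$ for some unknown $0<\underline m\le\overline m$.

The reference $q_d$ is a motion. Let $Z(t)\in\mathbb R^{n_z\times n}$ be a known bounded measurable instrument, and let $h\ge1$ be a known continuous non-decreasing function. A bounded torque is called *admissible* if it satisfies the following independence condition.

**C1)** For $w=-H[\tau_d]$ and $W(t)=\int_0^tZw\,ds$,

$$\Omega:=\sup_{t\ge0}\frac{\|W(t)\|}{h(t)}<\infty. \tag{3}$$

The value of $\Omega$ is unknown. With $e=q_d-q$ and $\tilde\theta=\theta-\hat\theta$, the goal is

$$\lim_{t\to\infty}\|e(t)\|=0,\qquad \lim_{t\to\infty}\|\tilde\theta(t)\|=0. \tag{4}$$

A *controller* is a deterministic rule that produces $\tau(t)$ and $\hat\theta(t)$ from the history of $(q,\dot q)$ on $[0,t]$. It may use $\Phi$ and the entire functions $q_d,Z,h$. It *solves the problem* if, for every $\theta\in\Theta$, initial state and admissible torque, the closed loop has a solution on $[0,\infty)$, and every such solution is a motion satisfying (4).

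**Remark 1.** The setting of [1] is $h\equiv1$ and $\zeta=\varphi_{q_d}$. Its independence condition (19) bounds the integrals of the products $\zeta_{ij}w_j$. This is C1 for the *entrywise instrument*, whose rows are $\zeta_{ij}E_j^\top$, and it implies C1 for $Z=\zeta$. We use neither the skew symmetry nor the condition on $\dot\tau_d$ assumed in [1]. Local Lipschitz continuity and boundedness of the reference are standard assumptions that are not spelled out there.

## 3 Main Result

Section 3.1 introduces the control law, Section 3.2 the composite summand, and Section 3.3 the closed-loop analysis. Section 3.4 proves the converse statements. Section 3.5 removes the excitation requirement for revolute robots.

### 3.1 Control Law Design

The controller follows a commanded motion $q_c$. The basic choice is $q_c=q_d$; other choices are used from Section 3.4 on. For $\alpha>0$ define

$$e_c=q_c-q,\qquad r=\dot e_c+\alpha e_c,\qquad \Pi=\Phi(q,\dot q,\ddot q_c+\alpha\dot e_c).$$

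Choose a positive, non-increasing, integrable $C^1$ function $\rho$ with bounded derivative. Scale it, using the measured initial state, so that $\rho(0)>\|r(0)\|$. The control and adaptation laws are

$$\tau=\operatorname{sat}(\Pi^\top\hat\theta)+\frac{Kx}{1-\|x\|^2},\qquad x=\frac r\rho, \tag{5}$$

$$\dot{\hat\theta}=\Gamma\Pi r+\gamma(\bar\theta-\hat\theta),\qquad \hat\theta(0)=\hat\theta_0. \tag{6}$$

Here $K,\gamma>0$, $\Gamma=\Gamma^\top\ge0$, and $\operatorname{sat}$ is the projection onto a centered ball of any fixed radius. The piecewise constant signal $\bar\theta$ is defined in Section 3.2.

**Proposition 1.** *Consider a solution of (1), (5) with $\|x\|<1$ on $[0,t_1)$, where $\hat\theta$ is any measurable signal. Then:*

* *i) the suprema of $\|q\|,\|\dot q\|,\|\Pi\|$ and the integral of $\|e_c\|+\|\dot e_c\|$ have bounds independent of $t_1,\theta,\tau_d,\hat\theta$;*
* *ii) $\|x\|\le\bar x$ for some $\bar x<1$ independent of $t_1$.*

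*Proof.* Since $\|r\|<\rho$,

$$\|e_c(t)\|\le e^{-\alpha t}\|e_c(0)\|+\int_0^te^{-\alpha(t-s)}\rho(s)\,ds,\qquad \|\dot e_c\|\le\rho+\alpha\|e_c\|. \tag{7}$$

This gives *i*). By (1) and (2), $M\dot r=\Pi^\top\theta-\tau-\tau_d$. By *i*), the signal $f=\Pi^\top\theta-\operatorname{sat}(\Pi^\top\hat\theta)-\tau_d$ has a bound $\bar f$ independent of $t_1$. From $\rho\dot x=\dot r-\dot\rho x$ we obtain

$$\frac\rho2\frac d{dt}\|x\|^2\le\frac{\bar f}{\underline m}+\sup|\dot\rho|-\frac K{\overline m}\,\frac{\|x\|^2}{1-\|x\|^2}.$$

Choose $\bar x\in(\|x(0)\|,1)$ so that the right-hand side is negative for $\|x\|\ge\bar x$. Then *ii*) follows. ∎

### 3.2 Scheme of Composite Adaptation

Define locally Lipschitz matrices $P(q,\dot q)$ and $R(q,\dot q)$ by

$$P\delta=M_\delta\dot q,\qquad R\delta=(C_\delta-\dot M_\delta)\dot q+F_\delta+G_\delta .$$

Then $\Phi_q^\top=\dot P+R$. As usual [2], the filtered regressor is therefore available without acceleration:

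$$\varphi_q^\top=l\big(P-H[P]-e^{-lt}P|_{t=0}\big)+H[R]. \tag{8}$$

Filtering (1) gives $H[\tau]=\varphi_q^\top\theta+w$. Multiplication by $Z$ and integration yield

$$Y(t)=S_q(t)\theta+W(t),\qquad Y(t)=\int_0^tZH[\tau]\,ds,\qquad S_q(t)=\int_0^tZ\varphi_q^\top ds. \tag{9}$$

The information carried by a motion $q$ is described by

$$\nu_q(t,\delta)=\max_{0\le s\le t}\frac{\|S_q(s)\delta\|}{h(s)},\qquad \kappa_q(t)=\min_{\|\delta\|=1}\nu_q(t,\delta),$$

$$\mathcal N(q)=\Big\{\delta:\ \sup_t\nu_q(t,\delta)<\infty\Big\}.$$

Each $\nu_q(t,\cdot)$ is a seminorm, so $\mathcal N(q)$ is a subspace. Put $L_q=\sup\|Z\varphi_q^\top\|$.

**Proposition 2.** *Let $q,q'$ be motions.*

* *i) As $t\to\infty$, $\nu_q(t,u)\to\infty$ uniformly over unit vectors $u\in\mathcal N(q)^\perp$. In particular, $\kappa_q\to\infty$ if and only if $\mathcal N(q)=\{0\}$.*
* *ii) $\kappa_q(0)=0$, and $0\le\kappa_q(t)-\kappa_q(s)\le L_q(t-s)$ for $s\le t$.*
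* *iii) For all $t$,*

$$\|S_q(t)-S_{q'}(t)\|\le c\Big(1+\int_0^t\big(\|q-q'\|+\|\dot q-\dot q'\|\big)ds\Big). \tag{10}$$

*This constant $c$ and an upper bound for $L_q$ depend on the motions only through bounds on their positions and velocities.*

*Proof.* *i*) For any $b>0$, the sets $\{u\in\mathcal N(q)^\perp:\|u\|=1,\ \nu_q(t,u)\le b\}$ are compact and decrease with $t$. Their intersection is empty, so they are empty for large $t$.

*ii*) Since $h\ge1$ is non-decreasing, for $s\le s'$ we have

$$\frac{\|S_q(s')\delta\|}{h(s')}\le\frac{\|S_q(s)\delta\|}{h(s)}+L_q(s'-s)\|\delta\|. \tag{11}$$

Thus $\nu_q(s,\delta)\le\nu_q(t,\delta)\le\nu_q(s,\delta)+L_q(t-s)\|\delta\|$. Now minimize over unit vectors.

*iii*) Subtract the representations (8) for $q$ and $q'$, and integrate. The matrices $P,R$ are Lipschitz on compact sets, and $H$ does not increase the $L_1[0,t]$ norm. This gives (10). The bound on $L_q$ also follows from (8). ∎

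We now compare this with [1]. For $T>0$, $p\ge1$, $F_0\ge0$, the scalar regressor of that paper is $\Delta=\det\{\Psi/(1+\|\Psi\|)\}$, where

$$\Psi(t)=\frac1{F_0+t^p}\int_0^tps^{p-1}\psi(s)\,ds,\qquad \psi(t)=\int_{\max\{0,t-T\}}^t\zeta\varphi^\top ds .$$

Here $\varphi$ is the closed-loop filtered regressor. By (8), it is bounded whenever $q$ and $\dot q$ are.

**Proposition 3.** *Let $Z=\zeta$, $h\equiv1$, and let $\varphi$ be bounded. Then*

$$\Delta\notin L_2\ \Longrightarrow\ \lambda_{\min}\Big(\int_0^t\zeta\zeta^\top ds\Big)\to\infty\ \Longrightarrow\ \mathcal N(q_d)=\{0\}.$$

*Proof.* Here $S_{q_d}(t)=\int_0^t\zeta\zeta^\top ds$, so $\kappa_{q_d}\ge\lambda_{\min}(S_{q_d})$. This proves the second implication.

Suppose that $\lambda_{\min}(S_{q_d}(t))\le b$ for all $t$. The nonempty compact sets $\{\|\delta\|=1:\delta^\top S_{q_d}(t)\delta\le b\}$ are nested, so they contain a common vector $\delta$. Then $\delta^\top\zeta\in L_2$, and Young's convolution inequality gives $\delta^\top\psi\in L_2$. Moreover,

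$$\|\delta^\top\Psi(t)\|\le\frac pt\int_0^t\|\delta^\top\psi\|\,ds,$$

so $\delta^\top\Psi\in L_2$ by Hardy's inequality. All singular values of $\Psi/(1+\|\Psi\|)$ are at most one. Hence $|\Delta|\le\|\delta^\top\Psi\|$, and $\Delta\in L_2$. ∎

The quantity $\kappa_q$ involves the whole history of (9). The following recursion retains enough of that history in $O(n_\theta^2)$ real numbers.

An *equation* is a pair $(a,b)\in\mathbb R^{n_\theta}\times\mathbb R$, read as $a^\top\vartheta=b$. There are $n_\theta$ levels. Level $j$ stores one *pivot* $(a^j,b^j)$, initially $(E_j,\hat\theta_{0,j})$. When an equation $(a,b)$ arrives at level $j$, two steps are performed.

1. If $|a_j|>2|a^j_j|$, exchange $(a,b)$ with the pivot.
2. With the pairs as they stand after step 1, pass to level $j+1$ the equation

$$(a',b')=(a,b)-\lambda(a^j,b^j),\qquad\lambda=a_j/a^j_j. \tag{12}$$

Equations leaving the last level are discarded. We always have $|\lambda|\le2$, and $|\lambda|<1/2$ after an exchange. The first $j-1$ coefficients of every equation at level $j$ vanish, and $|a^j_j|\ge1$. The pivots therefore form a nonsingular triangular system. Its solution is $\bar\theta$.

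Fix a sampling period $T_s>0$. At each time $t_k=kT_s$, $k\ge1$, the $n_z$ rows of $\big(S_q(t_k),Y(t_k)\big)/h(t_k)$ are fed to level 1, one after another.

**Lemma 1.** *Suppose that $|b-a^\top\theta|\le\omega$ for all initial pivots and all equations fed so far. Then each of these equations satisfies*

$$|a^\top(\theta-\bar\theta)|\le2\cdot15^{n_\theta-1}\omega,$$

*however many equations have been processed.*

*Proof.* By (12), the bound on the residuals at $\theta$ grows by a factor of at most 3 per level. Thus all residuals at levels $1,\dots,n_\theta$ are at most $\omega'=3^{n_\theta-1}\omega$.

Let $\eta=\theta-\bar\theta$ be the current error. Let $B_j$ be the maximum of $|a^\top\eta|$ over all equations that have ever been at level $j$, including its initial pivot. Equations leaving the last level have $a'=0$, so we set $B_{n_\theta+1}=0$.

The current pivot is satisfied exactly by $\bar\theta$, so $|(a^j)^\top\eta|\le\omega'$. If $a$ is a former pivot of level $j$ and $a^+$ is its successor, then (12) gives

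$$|a^\top\eta|\le\tfrac12|(a^+)^\top\eta|+B_{j+1}.$$

By backward induction over the exchanges, every pivot of level $j$ satisfies $|a^\top\eta|\le\max\{\omega',2B_{j+1}\}$.

Every other equation at this level is $\lambda$ times a pivot, with $|\lambda|\le2$, plus an equation of level $j+1$. Therefore

$$B_j\le2\max\{\omega',2B_{j+1}\}+B_{j+1}.$$

Downward induction on $j$ gives $B_j\le2\cdot5^{n_\theta-j}\omega'$, which proves the claim. ∎

**Theorem 1.** *Let a motion $q$ solve (1) under any control, and let C1 hold. Then $\eta=\theta-\bar\theta$ satisfies*

$$\|\eta(t)\|+\nu_q(t,\eta(t))\le c\,\big(\Omega+\|\tilde\theta(0)\|\big)\qquad\text{for all }t\ge0, \tag{13}$$

*where $c$ depends only on $n_\theta$, $n_z$ and an upper bound for $L_qT_s$.*

*Proof.* By (3) and (9), Lemma 1 applies with $\omega=\Omega+\|\tilde\theta(0)\|$. Applied to the initial pivots, it bounds every component of $\eta(t)$. Applied to the fed equations, it bounds every component of $S_q(t_k)\eta(t)/h(t_k)$ for $t_k\le t$. Since $S_q(0)=0$, inequality (11) extends the bound to all intermediate times. ∎

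### 3.3 Stability Analysis

**Theorem 2.** *Let Properties 1 and 2 hold, and let $q_c$ be a motion. For every initial state, the system (1), (5), (6) has the following properties.*

**1.** *For every bounded measurable $\tau_d$, there is a unique solution on $[0,\infty)$. The torque $\tau$ is bounded, $q$ is a motion, and $e_c,\dot e_c$ are integrable and tend to zero. If $\rho=\rho_0e^{-\beta t}$ with $0<\beta<\alpha$, they are $O(e^{-\beta t})$. If $\ddot q_c$ is continuous, so is $\tau$.*

**2.** *If C1 holds, then $\operatorname{dist}(\tilde\theta(t),\mathcal N(q_c))\to0$ and*

$$\|\tilde\theta(t)\|\le c\,\frac{1+\Omega+\|\tilde\theta(0)\|}{1+\kappa_{q_c}(t)}\qquad\text{for all }t\ge0, \tag{14}$$

*where $c$ does not depend on $\theta$, $\hat\theta_0$ or $\tau_d$.*

**3.** *If $q_c-q_d\to0$ and $\mathcal N(q_c)=\{0\}$, then the controller solves the problem.*

*Proof.* **1.** Between sampling instants, the closed loop is a Carathéodory system that is locally Lipschitz in the state on the open set $\|x\|<1$. By Proposition 1, $q$, $\dot q$ and $\tau$ are bounded, and $x$ stays away from the boundary. The other continuous states obey linear equations whose inputs are bounded on finite intervals. The solution therefore extends uniquely to $[0,\infty)$.

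Equation (1) bounds $\ddot q$. The assertions about $e_c$ and $\dot e_c$ follow from (7), and the continuity of $\tau$ follows from (5).

**2.** Put $\omega=\Omega+\|\tilde\theta(0)\|$, $\kappa=\kappa_{q_c}$ and $L=L_{q_c}$. By Propositions 1 *i*) and 2 *iii*), the quantities $L_q$ and $\sup_t\|S_q-S_{q_c}\|$ are bounded independently of $\theta,\hat\theta_0,\tau_d$. Hence (13) gives

$$\|\eta(t)\|+\nu_{q_c}(t,\eta(t))\le c\omega. \tag{15}$$

In particular, $\|\eta(t)\|\le c\omega/(1+\kappa(t))$.

Next, $\kappa(t)\le Lt$ and $t\rho(t)\le\int_0^\infty\rho\,ds$. Thus $\|\Pi r\|\le c/(1+\kappa(t))$. The parametric error satisfies

$$\dot{\tilde\theta}=-\gamma\tilde\theta+\gamma\eta-\Gamma\Pi r. \tag{16}$$

Proposition 2 *ii*) gives $1+\kappa(t)\le(1+\kappa(s))(1+L(t-s))$ for $s\le t$. Variation of constants in (16) now yields

$$(1+\kappa(t))\|\tilde\theta(t)\|\le(1+Lt)e^{-\gamma t}\|\tilde\theta(0)\|+c(1+\omega)\int_0^\infty(1+Ls)e^{-\gamma s}ds .$$

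This proves (14).

Write $\eta=u+b$ with $u\in\mathcal N(q_c)^\perp$ and $b\in\mathcal N(q_c)$. The function $\sup_t\nu_{q_c}(t,\cdot)$ is a finite seminorm on $\mathcal N(q_c)$, and $b(t)$ is bounded. By (15), $\nu_{q_c}(t,u(t))$ is then bounded, so $u(t)\to0$ by Proposition 2 *i*). The projection of (16) onto $\mathcal N(q_c)^\perp$ is therefore a stable linear equation with vanishing input, and its solution tends to zero.

**3.** Combine statements 1 and 2. ∎

**Remark 2.** Take $q_c=q_d$, $Z=\zeta$ and $h\equiv1$. By Remark 1 and Proposition 3, under our standing assumptions, both conclusions of [1, Theorem 2] hold for (5), (6) whenever the hypotheses of that theorem hold. In addition, (14) gives

$$\|\tilde\theta(t)\|=O\Big(\big(1+\lambda_{\min}\big(\textstyle\int_0^t\zeta\zeta^\top ds\big)\big)^{-1}\Big).$$

This is $O(1/t)$ if $\zeta$ is PE.

### 3.4 Necessity and Optimality

**Theorem 3.** *Let Properties 1 and 2 hold. Suppose that an arbitrary controller generates a motion $q$ and signals $\tau,\hat\theta$ for some $\theta\in\Theta$ and $\tau_d\equiv0$.*

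**1.** *If $\mathcal N(q)\ne\{0\}$, then this controller does not solve the problem.*

**2.** *For every $\varepsilon>0$ there are $c_1,c_2>0$ with the following property. For each $t\ge0$ there are $\theta'\in\Theta$ and an admissible torque $\tau_d'$, with $\|\theta'-\theta\|$, $\sup\|\tau_d'\|$ and $\Omega$ all at most $\varepsilon$, for which the same $q,\tau,\hat\theta$ solve the closed loop on $[0,t]$ and*

$$\|\theta'-\hat\theta(t)\|\ge\frac{c_1}{1+\kappa_q(t)}\ge\frac{c_2}{1+\kappa_{q_d}(t)+\int_0^t(\|e\|+\|\dot e\|)\,ds}. \tag{17}$$

*Proof.* Since $\Phi_q^\top\theta=\tau$, the pair $(q,\tau)$ also solves (1) with

$$\theta'=\theta+\delta,\qquad\tau_d'=\Phi_q^\top\delta, \tag{18}$$

whenever $\theta+\delta\in\Theta$. The controller receives the same measurements, so it returns the same $\tau$ and $\hat\theta$. The torque $\tau_d'$ is bounded, and the corresponding signals in C1 are $w'=-\varphi_q^\top\delta$ and $W'=-S_q\delta$.

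**1.** Choose a small nonzero $\delta\in\mathcal N(q)$. Then $\tau_d'$ is admissible, and $\hat\theta$ cannot converge to both $\theta$ and $\theta'$.

**2.** Fix $a_0>0$. For a given $t$, choose $\delta$ with

$$\|\delta\|=\frac{a_0}{1+\kappa_q(t)},\qquad\nu_q(t,\delta)=\kappa_q(t)\|\delta\|\le a_0 .$$

Use (18) on $[0,t]$ and set $\tau_d'=0$ afterwards. For $s>t$ we have $w'(s)=e^{-l(s-t)}w'(t)$ and $h(s)\ge h(t)\ge1$. Therefore

$$\Omega\le a_0\big(1+l^{-1}\sup\|Z\|\sup\|\varphi_q\|\big),\qquad\sup\|\tau_d'\|\le a_0\sup\|\Phi_q\| .$$

For a sufficiently small $a_0$, independent of $t$, both $(\theta,0)$ and $(\theta+\delta,\tau_d')$ meet the stated restrictions. One of the two parameter vectors is at distance at least $\|\delta\|/2$ from $\hat\theta(t)$. This is the first inequality in (17). The second follows from (10). ∎

**Corollary 1.** *Let Properties 1 and 2 hold.*

**1.** *The problem is solvable with $e,\dot e\in L_1$ if and only if $\mathcal N(q_d)=\{0\}$, that is,*

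$$\sup_{t\ge0}\frac1{h(t)}\Big\|\int_0^tZ\zeta^\top ds\ \delta\Big\|=\infty\qquad\text{for every }\delta\ne0. \tag{19}$$

*In that case (5), (6) with $q_c=q_d$ solves it. Among controllers that solve it with $e,\dot e\in L_1$, the best worst-case order of $\|\tilde\theta(t)\|$ is $1/(1+\kappa_{q_d}(t))$, and (5), (6) attains this order. The worst case is taken at each $t$, for a fixed initial state, over a ball of parameters in $\Theta$ and over torques with fixed positive bounds on $\sup\|\tau_d\|$ and $\Omega$.*

**2.** *The problem is solvable if and only if there is a motion $q_c$ with $q_c-q_d\to0$ and $\mathcal N(q_c)=\{0\}$. In that case (5), (6) with this $q_c$ solves it.*

*Proof.* Sufficiency and the upper bound are given by Theorem 2. Conversely, let a controller solve the problem, and let $q$ be a motion that it generates with $\tau_d\equiv0$. Then $q-q_d\to0$, and $\mathcal N(q)=\{0\}$ by Theorem 3. So we may take $q_c=q$.

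If also $e,\dot e\in L_1$, then (10) gives $\mathcal N(q_d)=\mathcal N(q)$. The matching lower bound is (17), applied at the center of the parameter ball. ∎

### 3.5 Revolute Robots without Excitation

We now give an explicit condition for the motion in statement 2 of Corollary 1 to exist. It uses the structure of a revolute manipulator.

**Property R.** For every $\delta$,

$$\Phi_q^\top\delta=\frac d{dt}\big[M_\delta(q)\dot q\big]-\frac12\nabla_q\big[\dot q^\top M_\delta(q)\dot q\big]+F_\delta(\dot q)+\nabla U_\delta(q).$$

The functions $M_\delta=M_\delta^\top$ and $U_\delta$ are real analytic and $2\pi$-periodic in each coordinate. The friction $F_\delta$ is real analytic with $F_\delta(0)=0$. The parameterization is minimal: $M_\delta$, $F_\delta$ and $\nabla U_\delta$ all vanish identically only for $\delta=0$.

**Theorem 4.** *Let Properties 1, 2 and R hold, and let $h\equiv1$.*

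**1.** *Suppose that for each joint $j$ the instrument has a row $\sigma_j(t)E_j^\top$, where $\sigma_j$ is uniformly continuous and*

$$\limsup_{t\to\infty}|\sigma_j(t+T_j)-\sigma_j(t)|>0\qquad\text{for some }T_j>0. \tag{20}$$

*Then for every reference motion $q_d$ there is a motion $q_c$ with $q_c-q_d\to0$ and $\mathcal N(q_c)=\{0\}$. It is constructed offline from $q_d$, $Z$ and $\Phi$. Consequently, (5), (6) solves the problem.*

**2.** *Let $q_d$ be periodic, and let $Z$ be the entrywise instrument of Remark 1. The problem is solvable if no column of $\Phi_{q_d}$ is almost everywhere constant. If each joint has its own unknown viscous friction coefficient, this condition is also necessary, and it holds whenever every joint moves.*

*Proof.* **1.** The proof has four steps.

*Step 1: moving the filter to the instrument.* Put

$$Z^\flat(t)=\int_0^\infty le^{-ls}Z(t+s)\,ds,\qquad S_q^\flat(t)=\int_0^tZ^\flat\Phi_q^\top ds .$$

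Since $\dot Z^\flat=l(Z^\flat-Z)$, we have $\frac d{dt}(Z^\flat\varphi_q^\top)=l(Z^\flat\Phi_q^\top-Z\varphi_q^\top)$. Hence $S_q^\flat-S_q=Z^\flat\varphi_q^\top/l$ is bounded. It follows that $\delta\in\mathcal N(q)$ if and only if $S_q^\flat\delta$ is bounded. The row of $Z^\flat$ obtained from $\sigma_jE_j^\top$ has the form $\sigma_j^\flat E_j^\top$. We call the corresponding row of $S_q^\flat$ the *row of joint $j$*.

*Step 2: the effect of a late perturbation.* Fix $j$, and take times $t_{j,k}\to\infty$ along which the difference in (20) is bounded away from zero. By the Arzelà–Ascoli theorem, after passing to a subsequence, the shifts of $\sigma_j,q_d,\dot q_d$ by $t_{j,k}$ converge locally uniformly on $\mathbb R$ to some $\sigma^*,q^*,\dot q^*$. The function $\sigma^*$ is not constant.

The shifts of $\sigma_j^\flat$ then converge locally uniformly, together with their derivatives, to a bounded $C^1$ function $\xi$ with $\dot\xi=l(\xi-\sigma^*)$. Thus $\xi$ is not constant either.

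Let $\chi\in C_c^\infty(\mathbb R;\mathbb R^n)$. Adding $\chi(\cdot-t_{j,k})$ to $q_d$ changes the row of joint $j$, at all times after the support of the perturbation, by a constant row vector. Integration by parts in Property R shows that this vector converges, as $k\to\infty$, to the row $J_j(\chi)$ defined by

$$J_j(\chi)\delta=\int_{\mathbb R}\big[\mathcal L(s,q^*+\chi,\dot q^*+\dot\chi)-\mathcal L(s,q^*,\dot q^*)\big]ds, \tag{21}$$

where

$$\mathcal L(s,y,v)=-\dot\xi(s)E_j^\top M_\delta(y)v+\xi(s)\Big[F_{\delta,j}(v)-\tfrac12v^\top\partial_jM_\delta(y)v+\partial_jU_\delta(y)\Big].$$

*Step 3: the rows $J_j(\chi)$ span $\mathbb R^{n_\theta}$.* Suppose that $J_j(\chi)\delta=0$ for all $j$ and $\chi$. We use the classical argument for null Lagrangians to show that $\delta=0$.

By mollification and dominated convergence, (21) vanishes for all compactly supported Lipschitz $\chi$. Any continuous, piecewise $C^1$ path $y$ on a compact interval extends to a path $q^*+\chi$ of this kind. So every such $y$ is stationary for $\int\mathcal L\,ds$. By the du Bois-Reymond lemma, the momentum

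$$\Lambda=\nabla_v\mathcal L=-\dot\xi M_\delta(y)E_j+\xi\big[\nabla F_{\delta,j}(\dot y)-\partial_jM_\delta(y)\dot y\big]$$

has no jumps along $y$ and satisfies $\dot\Lambda=\nabla_y\mathcal L$.

Take a time at which $\xi\ne0$. Let $y$ have a corner at that time, with arbitrary position and arbitrary one-sided velocities. Since $\Lambda$ does not jump, $\nabla F_{\delta,j}(v)-\partial_jM_\delta(y)v$ is independent of $v$. Hence

$$\nabla^2F_{\delta,j}(v)=\partial_jM_\delta(y)\qquad\text{for all }y,v .$$

Both sides are therefore constant. The right-hand side has zero mean over the torus, so both vanish. This holds for every $j$. Thus $M_\delta$ is constant and $F_\delta(v)=Dv$ for a constant matrix $D$.

Along a constant path $y$ we now have

$$\Lambda=-\dot\xi M_\delta E_j+\xi D^\top E_j,\qquad\dot\Lambda=\xi\,\nabla\partial_jU_\delta(y).$$

The first expression does not involve $y$, so $\nabla\partial_jU_\delta$ is constant. By periodicity it is zero. Then $\partial_jU_\delta$ is constant with zero mean, so it vanishes.

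Consequently, $\Lambda$ is constant on $\mathbb R$. Each component of this identity has the form $b_1\dot\xi=b_2\xi+b_3$. Unless $b_1=b_2=0$, every solution of this equation that is bounded on $\mathbb R$ is constant. Therefore $M_\delta E_j=D^\top E_j=0$ for all $j$, and minimality gives $\delta=0$.

Choose pairs $(j_i,\chi_i)$, $i=1,\dots,n_\theta$, for which the rows $J_{j_i}(\chi_i)$ are independent. Let $A(\varepsilon)$ be the matrix with rows $J_{j_i}(\varepsilon\chi_i)$. The model functions extend holomorphically to a neighborhood of any real compact set, so (21) shows that $A$ is analytic on $\mathbb R$. Since $\det A(1)\ne0$, there is a sequence $\varepsilon_m\downarrow0$ such that the least singular value $s_m$ of $A(\varepsilon_m)$ is positive.

*Step 4: construction of $q_c$.* Put $\mathcal N_0=\mathcal N(q_d)$. We use consecutive stages $m=1,2,\dots$, each consisting of a quiet phase followed by $n_\theta$ probing phases.

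In a quiet phase $[t',t'']$, set $q_c=q_d$. Choose $t''\ge t'+1$ so that

$$\max_{t'\le s\le t''}\big\|\big(S^\flat_{q_d}(s)-S^\flat_{q_d}(t')\big)u\big\|\ge m\|u\|\qquad\text{for all }u\in\mathcal N_0^\perp. \tag{22}$$

This is possible by Step 1 and Proposition 2 *i*).

Fix an integer $n_m\ge2m/s_m$. In probing phase $i$, add to $q_d$ exactly $n_m$ perturbations $\varepsilon_m\chi_i(\cdot-t_{j_i,k})$ with disjoint supports. Take them so late that each changes the row of joint $j_i$ by a vector within $s_m/(2\sqrt{n_\theta})$ of row $i$ of $A(\varepsilon_m)$.

The total changes over the $n_\theta$ probing phases form a matrix $n_m(A(\varepsilon_m)+Q_m)$ with $\|Q_m\|\le s_m/2$. Its least singular value is at least $m$. So for every $\delta$, some component of $(S^\flat_{q_c}-S^\flat_{q_d})\delta$ changes by at least $m\|\delta\|/\sqrt{n_\theta}$ during one of the probing phases of stage $m$.

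The resulting $q_c$ is a motion, and $q_c-q_d\to0$. Let $\delta\in\mathcal N(q_c)$, and write $\delta=u+b$ with $u\in\mathcal N_0^\perp$ and $b\in\mathcal N_0$. Within quiet phases, $S^\flat_{q_c}$ and $S^\flat_{q_d}$ have equal increments. Since $S^\flat_{q_c}\delta$ and $S^\flat_{q_d}b$ are bounded, (22) forces $u=0$. Then $(S^\flat_{q_c}-S^\flat_{q_d})\delta$ is bounded, and the probing phases force $\delta=0$.

**2.** Each $\zeta_{ij}$ is Lipschitz and converges exponentially to a periodic function. That function is constant only if $(\Phi_{q_d})_{ij}$ is almost everywhere constant. If no column is constant, then (20) holds for every joint, and statement 1 applies.

Now suppose that joint $j$ has its own viscous coefficient, meaning that $\Phi_q^\top\delta\equiv\dot q_jE_j$ for some $\delta\ne0$. If column $j$ of $\Phi_{q_d}$ is constant, then $\zeta_{ij}=b_i(1-e^{-lt})$ for constants $b_i$. For any motion $q$, the nonzero components of $S_q\delta$ are among the integrals $\int_0^t\zeta_{ij}H[\dot q_j]\,ds$. These are bounded, because

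$$\int_0^tH[\dot q_j]\,ds=q_j(t)-q_j(0)-l^{-1}H[\dot q_j](t).$$

Thus $\delta\in\mathcal N(q)$ for every motion, and the problem is unsolvable by Corollary 1.

Finally, $\delta^\top\Phi_{q_d}E_j=\dot q_{d,j}$. This function is not constant if the periodic function $q_{d,j}$ is not constant. ∎

**Remark 3.** The results have the following limitations.

* The converse statements concern bounded measurable torques satisfying C1. They are not asserted for smaller classes, such as torques of known smoothness.
* The input (5) is bounded, but the gain $K/\rho$ grows. For $\rho\propto(1+t)^{-1-\varepsilon}$ it grows slightly faster than the linear gain used in [1] for torques with bounded derivative. Measurement noise is not covered.
* The integrals in (9) may grow linearly, and the constant in Lemma 1 is exponential in $n_\theta$. Optimality refers only to the order in $t$.

## 4 Illustrative Example

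The calculations in this section are analytical; no simulation is reported. For the two-link manipulator of [1],

$$\Phi_q^\top\delta=\begin{bmatrix}(\delta_1+2\delta_2\mathrm c_2)\ddot q_1+(\delta_3+\delta_2\mathrm c_2)\ddot q_2-\delta_2\mathrm s_2(2\dot q_1\dot q_2+\dot q_2^2)+\delta_4g\mathrm c_{12}+\delta_5g\mathrm c_1\\(\delta_3+\delta_2\mathrm c_2)\ddot q_1+\delta_3\ddot q_2+\delta_2\mathrm s_2\dot q_1^2+\delta_4g\mathrm c_{12}\end{bmatrix},$$

where $\mathrm c_i=\cos q_i$, $\mathrm s_2=\sin q_2$ and $\mathrm c_{12}=\cos(q_1+q_2)$. Take $Z=\zeta$, $h\equiv1$ and an exponential $\rho$. Fix $a\in(1/2,1)$ and put

$$\epsilon(t)=(1+t)^{-a},\qquad q_c=[\sin t,\ \epsilon(t)]^\top,\qquad\delta_*=[-2,\ 1,\ -1,\ 0,\ 0]^\top .$$

We consider two references: **A)** $q_d=q_c$, and **B)** $q_d=[\sin t,\ 0]^\top$.

The functions $\epsilon^2,\dot\epsilon,\ddot\epsilon$ are integrable. Up to integrable terms, therefore, $\Phi_{q_c}=\Phi_0+\epsilon\Phi_1$ and $\varphi_{q_c}=\varphi_0+\epsilon\varphi_1$. Here $\Phi_0,\Phi_1$ are smooth and $2\pi$-periodic, and $\varphi_0,\varphi_1$ are the corresponding periodic responses of the filter.

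Since $\sin t$ and $\cos(\sin t)$ are linearly independent, $\Phi_0^\top\delta\equiv0$ holds exactly for multiples of $\delta_*$. The same is then true of $\varphi_0$. Direct differentiation gives $\Phi_1^\top\delta_*=[0,\ \cos^2t]^\top$.

Let $\langle\cdot\rangle$ denote the mean over a period. Because $\epsilon$ is monotone, the zero-mean oscillating terms have bounded integrals. In both cases,

$$S_{q_c}(t)=tA+t^{1-a}B+O(1),\qquad A=\langle\varphi_0\varphi_0^\top\rangle,\qquad B\delta_*=\frac{\langle\varphi_0\varphi_1^\top\rangle\delta_*}{1-a}.$$

The kernel of $A$ is spanned by $\delta_*$. The fourth component of $B\delta_*$ is positive, since the periodic filter responses to $g\cos(\sin t)$ and $\cos^2t$ are positive. Hence $\|A\delta\|+\|B\delta\|$ is a norm.

Evaluating $S_{q_c}$ at $t$ and $t/2$ separates the two powers of $t$. For unit $\delta$ and $t\ge1$, this gives

$$\nu_{q_c}(t,\delta)\ge c\,t^{1-a}\big(\|A\delta\|+\|B\delta\|\big)-O(1).$$

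The direction $\delta_*$ gives a matching upper bound, so $\kappa_{q_c}(t)$ has exact order $t^{1-a}$. By Theorem 2, $\|\tilde\theta(t)\|=O(t^{a-1})$ in both cases.

In case A, tracking is exponential, and the estimation order is optimal in the sense of Corollary 1. Yet $\zeta^\top\delta_*\in L_2$. By Proposition 3, $\Delta\in L_2$ for every bounded $\varphi$ and every choice of $T,p,F_0$. Thus (19) is strictly weaker than the excitation hypothesis of [1].

In case B, $\zeta^\top\delta_*\equiv0$. The reference is not exciting on any interval, and $\Delta\equiv0$. The goal (4) is nevertheless achieved, with $\|e\|+\|\dot e\|=O(t^{-a})$. By (17), no controller with this tracking order has a worst-case parametric error of smaller order than $t^{a-1}$.

In both cases, every bounded measurable torque with $\tau_d(t+2\pi)=-\tau_d(t)$ is admissible. Indeed, up to exponentially decaying terms, $\varphi_0w$ and $\varphi_1w$ change sign under a shift by $2\pi$. They therefore have bounded primitives, and so does $\epsilon\varphi_1w$. This class includes square waves, which the derivative condition of [1] excludes.

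## 5 Conclusion

For bounded references and bounded measurable torques satisfying C1, condition (19) decides whether a deterministic controller can identify a robot exactly while keeping its position and velocity errors integrable. When it can, the composite law (5), (6) does so with fixed memory and with the best worst-case order among such controllers. If the tracking error need only vanish, the same law with a modified command solves every solvable instance. For analytic, minimally parameterized revolute robots under bounded correlation, this covers every bounded reference known in advance, provided that each joint has an instrument that keeps varying. The corresponding questions with measurement noise are not addressed here.

## References

[1] A. Glushchenko, K. Lastochkin. Composite adaptive disturbance rejection in robotics via instrumental variables based DREM. arXiv:2406.19838, 2024.

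[2] J.-J. E. Slotine, W. Li. Composite adaptive control of robot manipulators. *Automatica*, 25(4), 1989.

[3] Y. Pan, H. Yu. Composite learning robot control with guaranteed parameter convergence. *Automatica*, 89, 2018.

[4] L. Cervantes-Pérez, J. G. Romero, R. Ortega, V. Santibáñez, J. Sandoval. Three high performance global tracking composite adaptive controllers for fully actuated Euler-Lagrange systems: experimental validation. arXiv:2609.27010, 2026.

[5] S. Aranovskiy, A. Bobtsov, R. Ortega, A. Pyrkin. Performance enhancement of parameter estimators via dynamic regressor extension and mixing. *IEEE Transactions on Automatic Control*, 62(7), 2017.

[6] A. Glushchenko, K. Lastochkin. Instrumental variables based DREM for online asymptotic identification of perturbed linear systems. arXiv:2312.15631.

[7] A. Glushchenko, K. Lastochkin. Estimation of unknown parameters in presence of perturbations and noises with application to GPEBO design. arXiv:2604.21384, 2026.

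[8] T. L. Lai, H. Robbins, C. Z. Wei. Strong consistency of least squares estimates in multiple regression. *Proceedings of the National Academy of Sciences*, 75(7), 1978.

[9] A. Ilchmann, E. P. Ryan, C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM: Control, Optimisation and Calculus of Variations*, 7, 2002.

[10] J. G. Lee, S. Trenn. Asymptotic tracking via funnel control. *IEEE Conference on Decision and Control*, 2019.

[11] T. Berger, A. Ilchmann, E. P. Ryan. Funnel control of nonlinear systems. *Mathematics of Control, Signals, and Systems*, 33, 2021.

[12] R. G. Hakvoort, P. M. J. Van den Hof. Consistent parameter bounding identification for linearly parametrized model sets. *Automatica*, 31(7), 1995.

[13] M. Milanese, A. Vicino. Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. *Automatica*, 27(6), 1991.

[14] D. C. Sorensen. Analysis of pairwise pivoting in Gaussian elimination. *IEEE Transactions on Computers*, C-34(3), 1985.

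[15] T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Computational Geometry*, 35, 2006.

[16] D. P. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790, 2022.

[17] H.-F. Chen, L. Guo. Convergence rate of least-squares identification and adaptive control for stochastic systems. *International Journal of Control*, 44(5), 1986.

[18] P. Oveissi, A. Goel. Asymptotically vanishing excitation without loss of parameter convergence. arXiv:2610.12353, 2026.
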